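# Coordinate Gradient Descent on Logarithmic Windows for Nonseparable Convex Minimization with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate descent can stop at a nonoptimal point when the nonsmooth term is nonseparable. We show that noise removes this obstruction for difference penalties. Let the smooth term be any strongly convex function with condition number $\kappa$, plus a Gaussian linear term with covariance at least $\sigma^2I$. Let the penalty be $c$ times the $\ell_1$-norm of the $r$-th differences, where $c>0$ is arbitrary, and put $\ell=\max\{1,(c/\sigma)^{2/(2r-1)}\}$. With high probability, coordinate gradient descent on overlapping windows of length of order $\ell\log(n\kappa)$ converges linearly from every starting point, at a rate independent of the dimension $n$. The order $\ell\log n$ is necessary when $c\ge\sigma$ and $\ell\le\sqrt n$. Linear convergence also holds for isotropic and anisotropic total variation on graphs of bounded degree, provided $c/\sigma$ is below a constant. The results apply to deblurring with an injective blurring matrix.

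**AMS subject classifications**: 65K05, 90C25, 65F22

**Key words**: Coordinate descent, nonseparable penalty, smoothed analysis, linear convergence rate.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}F_c(x)\overset{\rm def}{=}f(x)+cP(x),\qquad P(x)=\sum_e\|L_ex\|, \tag{1.1}$$

where $c>0$, $f$ is smooth and convex, and the $L_e$ are rows, or small groups of rows, of a difference matrix $L$. For single rows, $P(x)=\|Lx\|_1$. The main example is the restoration problem

$$\min_x\|Ax-b\|^2+cP(x) \tag{1.2}$$

with a blurring matrix $A$ and a noisy observation $b$.

Tseng and Yun [19] developed the coordinate gradient descent (CGD) method for separable $P$. Bai, Ng and Qi [4] carried it over to first and second differences. Their convergence theorem assumes the Gauss-Southwell-$q$ condition: the chosen block must give a fixed fraction of the decrease predicted for all coordinates together. They note that such a block is hard to find, and suggest that the difficulty is mild when $c$ is small.

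In the worst case, no proper block satisfies this condition. Take first differences and $f(x)=\frac12\|x\|^2-cx_1$. If $d$ has a zero entry, then $d_1\le\|Ld\|_1$. Hence $x=0$ cannot be improved along any proper subset of the coordinates, although it can be improved along $(1,\dots,1)$.

Such stalling is well known for the fused lasso [11] and for primal subspace correction [10,14]. Existing remedies change the method. They fuse coordinates [11], introduce dual variables [2,9], smooth the objective [7], or apply the proximal map of the whole penalty [12]. For primal-dual splitting, local linear convergence with problem-dependent constants is known [15].

In this paper we keep the primal method and use the noise in the data, in the spirit of smoothed analysis [17]. We assume that $f$ contains a Gaussian linear term with covariance at least $\sigma^2I$. We treat differences of any order for every $c$, and total variation on graphs of bounded degree for $c\le c_0\sigma$. For fixed blocks made of windows of logarithmic size, the following hold with high probability.

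- For convex $f$, every blockwise minimizer in a prescribed ball is a global minimizer (Theorem 3.1(a)).
- For strongly convex $f$, one of the blocks satisfies the Gauss-Southwell-$q$ condition at every point of $\mathbb R^n$ (Theorem 3.1(b)). The greedy rule and the damped Gauss-Seidel rule therefore converge linearly (Theorem 3.2). The rate depends on the number of blocks, which is two for differences and three for images, but not on $n$.
- If the windows are also large enough in terms of the condition number $\kappa$, an accelerated variant needs $O(\sqrt\kappa\log(1/\epsilon))$ gradients (Theorem 3.3).

We impose no locality or sign condition on the Hessian of $f$.

The idea that noise breaks up ordered regions is due to Imry and Ma [13]. The closest rigorous results we know give exponential decay of boundary influence in the planar random field Ising model [1,8]. Its ground states are the level sets of anisotropic total variation denoising [5]. Those proofs use a comparison principle, which fails for a general blur and for higher differences. We instead freeze the coordinates where the iterate is nearly flat and minimize over the others. The noise on the frozen coordinates then enters only as an independent linear term.

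We write $\mathscr N=\{1,\dots,n\}$ and $\|\cdot\|=\|\cdot\|_2$. For $\mathscr J\subseteq\mathscr N$, vectors in $\mathbb R^{\mathscr J}$ are identified with their extensions by zero. We assume $n\ge2$.

Section 2 describes the method, and Section 3 proves convergence. Section 4 shows that the window length for differences has the right order. Section 5 treats (1.2), and Section 6 concludes.

## 2. The coordinate gradient descent method

Let $f$ be convex with $\lambda$-Lipschitz gradient. We use the model of [4,19] with Hessian approximation $\lambda I$:

$$Q_x(d)=\nabla f(x)^Td+\tfrac\lambda2\|d\|^2+cP(x+d)-cP(x).$$

Let $d(x;\mathscr J)$ minimize $Q_x$ over $\mathbb R^{\mathscr J}$. The predicted decrease and the best possible decrease along $\mathscr J$ are

$$G(x;\mathscr J)=-Q_x(d(x;\mathscr J)),\qquad U(x;\mathscr J)=F_c(x)-\inf_{d\in\mathbb R^{\mathscr J}}F_c(x+d).$$

Put $G(x)=G(x;\mathscr N)$. We consider two kinds of penalties. Each has fixed blocks $\mathscr J_1,\dots,\mathscr J_p$ depending on a positive integer $w$.

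**Case (D): differences of order $r\ge1$.** Let $(Dy)_i=y_{i+1}-y_i$, and extend $x$ by zeros to $\mathbb Z$. Let $L_ex=(D^rx)_e$, where $e$ ranges over a finite set of integers $\mathscr E\supseteq\{1,\dots,n-r\}$. Up to sign, this includes both matrices used in [4]. For $w>r$, define the *buffers*

$$B_j=\{jw+1,\dots,jw+r\},\qquad 1\le j\le N=\lfloor(n-r)/w\rfloor .$$

Take $p=2$. Let $\mathscr J_1$ be the complement of the odd buffers and $\mathscr J_2$ the complement of the even buffers. No row of $L$ reaches both sides of a buffer. Hence each block subproblem splits into independent problems on windows of length $O(w)$.

**Case (T): total variation.** Take a graph on $\mathscr N$ with degrees at most $\Delta$, where $\Delta\ge1$. Its edges are partitioned into stars $e$ with centers $u(e)$, and $L_ex$ lists the differences of $x$ along the edges of $e$. Single edges give anisotropic total variation. The forward edges at each pixel give isotropic total variation.

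Let $p\ge2$, and suppose that every connected set of at most $w$ vertices lies in some $\mathscr J_i$. Fix probability vectors $\theta_u\in\mathbb R^p$ with $\theta_u^i=0$ whenever $u\notin\mathscr J_i$. Let $\beta\le2$ be the maximum of $\|\theta_u-\theta_{u'}\|_1$ over adjacent $u,u'$. Section 5 gives an explicit choice for images.

**Algorithm 2.1.** (CGD method)

Step 0. Choose any $x^0\in\mathbb R^n$ and one of the rules in Step 1. Set $k=0$.

Step 1. Under the *Gauss-Southwell-$q$ rule*, choose $i$ maximizing $G(x^k;\mathscr J_i)$ and set $\alpha=1$. Under the *Gauss-Seidel rule*, set $i=1+(k\bmod p)$ and $\alpha=1/p$.

Step 2. Set $x^{k+1}=x^k+\alpha\,d(x^k;\mathscr J_i)$, increase $k$ by one, and return to Step 1.

By Lemma 2.1(b), both stepsizes pass the Armijo test of [4] with its parameter $\gamma=1/2$.

### 2.1. Properties of search direction

Call $v=(v_e)$ *feasible* if $\|v_e\|\le c$ for all $e$. Its residual and its defects at $x$ are

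$$\rho(v)=\nabla f(x)+L^Tv,\qquad \gamma_e(v)=c\|L_ex\|-v_e^TL_ex\ge0 .$$

The first lemma collects standard facts.

**Lemma 2.1.** *Let $d=d(x;\mathscr J)$.*

(a) *$G(x;\mathscr J)=\min\big\{\frac1{2\lambda}\|\rho(v)_{\mathscr J}\|^2+\sum_e\gamma_e(v):v\text{ feasible}\big\}$.*

(b) *$\frac\lambda2\|d\|^2\le G(x;\mathscr J)$, and $F_c(x+\alpha d)\le F_c(x)-\alpha G(x;\mathscr J)$ for $0\le\alpha\le1$. In particular, $G(x;\mathscr J)\le U(x;\mathscr J)$.*

(c) *$G(x;\mathscr J)=0$ implies $U(x;\mathscr J)=0$. If $f$ is $\mu$-strongly convex and $\kappa=\lambda/\mu$, then $U(x;\mathscr J)\le\kappa G(x;\mathscr J)$.*

*Proof.* For (a), write $cP(x+d)=\max_vv^TL(x+d)$ and exchange minimum and maximum. Part (b) holds because $Q_x$ is $\lambda$-strongly convex, vanishes at $0$, and majorizes $F_c(x+\cdot)-F_c(x)$. For $h\in\mathbb R^{\mathscr J}$, $0\le t\le1$ and convexity modulus $\mu\ge0$,

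$$Q_x(th)\le t\big(F_c(x+h)-F_c(x)\big)+\tfrac t2(\lambda t-\mu)\|h\|^2 .$$

Letting $t\to0$, or taking $t=1/\kappa$, gives (c). □

Next we compare a damped sweep with the best single block. The convex combination in the proof is familiar from additive subspace correction [18].

**Lemma 2.2.** *Under the Gauss-Seidel rule, $F_c(x^0)-F_c(x^p)\ge\frac2{9p}\max_jG(x^0;\mathscr J_j)$.*

*Proof.* Fix $j$, and put $d=d(x^0;\mathscr J_j)$ and $G_j=G(x^0;\mathscr J_j)$. The point $x^{j-1}$ is a convex combination of $x^0$ and the points $x^{i-1}+d(x^{i-1};\mathscr J_i)$, $i<j$. All these points have value at most $F_c(x^0)$, and the weight of $x^0$ is $(1-1/p)^{j-1}\ge1/3$. Thus $x^{j-1}=\frac13x^0+\frac23y$ with $F_c(y)\le F_c(x^0)$, and so

$$F_c(x^{j-1}+d/3)\le F_c(x^0)-G_j/3 .$$

By convexity of $f$ and Lemma 2.1(b),

$$Q_{x^{j-1}}(d/3)\le F_c(x^{j-1}+d/3)-F_c(x^{j-1})+\tfrac\lambda{18}\|d\|^2\le F_c(x^0)-F_c(x^{j-1})-\tfrac29G_j .$$

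Therefore

$$F_c(x^0)-F_c(x^p)\ge F_c(x^0)-F_c(x^{j-1})+\tfrac1pG(x^{j-1};\mathscr J_j)\ge\tfrac2{9p}G_j.\qquad\square$$

## 3. Convergence analysis

**Assumption 3.1.** *$f(x)=f_0(x)-\xi^Tx$, where $f_0$ is a deterministic convex function with $\lambda$-Lipschitz gradient, and $\xi$ is Gaussian with covariance $\succeq\sigma^2I$, $\sigma>0$.*

Set

$$\ell=\max\{1,(c/\sigma)^{2/(2r-1)}\},\quad\varepsilon=(\ell/w)^{2r}\quad\text{in (D)};\qquad \ell=1,\quad\varepsilon=(\beta c/\sigma)^2\quad\text{in (T)}.$$

The constants $C,C_1,C_2\ge1$ and $c_0>0$ depend only on $r$ in case (D), and only on $\Delta$ in case (T). The value of $C$ may change from line to line.

Our aim is to bound $G(x)$ by $\Sigma(x)=\sum_iG(x;\mathscr J_i)$. The obstruction is a set $S(x)$ on which $x$ is nearly flat.

In case (D), assume $w\ge16r^2$. Between consecutive buffers lie the *zones*

$$Z_j=\{jw+r+1,\dots,(j+1)w\},\qquad 1\le j<N.$$

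In each zone fix $2r$ consecutive *cells*, which are intervals of length $s=\lfloor(w-r)/(2r)\rfloor\ge w/(4r)$. A cell $I$ is *flat* if

$$\sum_{e:\ \{e,\dots,e+r\}\subseteq I}|L_ex|\le\eta\overset{\rm def}{=}cw^{1-2r}/\lambda .$$

Let $S(x)$ be the union of the leftmost flat cells of those zones that have one.

In case (T), call a star and its edges *tight* if $\|L_ex\|\le c/\lambda$. A *cluster* is a connected component of the graph on $\mathscr N$ formed by the tight edges. Let $S(x)$ be the union of the clusters with more than $w$ vertices.

In both cases put

$$X(x)=\frac{\sigma^2|S(x)|}{\lambda\ell}.$$

Case (D) needs two facts about differences. Let $y$ be a sequence on an interval of at most $w$ integers, with all differences taken inside that interval. Let $\pi$ be the polynomial of degree less than $r$ that agrees with $y$ at the first $r$ points, or at the last $r$ points. Repeated summation gives

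$$\|D^i(y-\pi)\|_\infty\le w^{r-1-i}\|D^ry\|_1,\qquad0\le i<r. \tag{3.1}$$

For a cell $I=\{i_0+1,\dots,i_0+s\}$, sample a smooth step function to obtain $\chi^I:\mathbb Z\to[0,1]$. We take it equal to $0$ for $i\le i_0+r$ and to $1$ for $i>i_0+s-r$, with $\|D^j\chi^I\|_\infty\le Cw^{-j}$ for $j\le r$. For $\chi=\chi^I$ or $\chi=1-\chi^I$, the Leibniz rule gives, entrywise,

$$|D^r(\chi y)|\le|D^ry|+C\sum_{i<r}w^{i-r}\|D^iy\|_\infty . \tag{3.2}$$

The next lemma is deterministic.

**Lemma 3.1.** *For every convex $f$ with $\lambda$-Lipschitz gradient and every $x$,*

$$G(x;\mathscr N\setminus S(x))\le C_1\Sigma(x),\qquad G(x)\le C_1\big(\Sigma(x)+\varepsilon X(x)\big).$$

*Proof.* Let $v^i$ attain the minimum in Lemma 2.1(a) for $\mathscr J_i$. Put $\rho^i=\rho(v^i)$ and $S=S(x)$. We glue the $v^i$ into one feasible $v$ and apply Lemma 2.1(a) to it.

*Case (D).* If $N\le1$, then $\mathscr J_2=\mathscr N$ and there is nothing to prove. Otherwise, let $u^j\in\{v^1,v^2\}$ belong to the block that contains $B_j$. The rows meeting $Z_j$ form the interval $T_j=\{jw+1,\dots,(j+1)w\}$. Let $I_j$ be the leftmost flat cell of $Z_j$, or its first cell if none is flat. Define

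$$v=u^j+\chi^{I_j}(u^{j+1}-u^j)\ \text{ on }T_j,\qquad v_e=u^1_e\ \ (e\le w),\qquad v_e=u^N_e\ \ (e>Nw).$$

Then $v$ is feasible and $\gamma_e(v)\le\gamma_e(v^1)+\gamma_e(v^2)$. At an index $t$ outside all the $I_j$, we have $\rho(v)_t=\rho^i_t$ for some $i$ with $t\in\mathscr J_i$.

Fix a zone, let $z=u^{j+1}-u^j$ on $T_j$, and put

$$\varrho_j=\|\rho^1_{Z_j}\|+\|\rho^2_{Z_j}\|,\qquad\Gamma_j=\sum_{e\in T_j}\big(\gamma_e(v^1)+\gamma_e(v^2)\big).$$

Since $(L^Tz)_t=(-1)^r(D^rz)_{t-r}$ for $t\in Z_j$, we have $\|D^rz\|\le\varrho_j$ and $\|D^rz\|_1\le\sqrt w\,\varrho_j$.

In each of the $r$ odd-numbered cells, choose a row lying inside the cell that minimizes $|z_e|$. Let $b_j\le2c$ be the largest of these $r$ minima. The chosen rows are at least $s$ apart. Apply (3.1) to $z$, and bound the polynomial $\pi$ by Lagrange interpolation at these rows. This gives

$$\|D^iz\|_\infty\le Cw^{-i}\big(b_j+w^{r-1/2}\varrho_j\big),\qquad 0\le i<r .$$

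By (3.2),

$$\|\rho(v)_{I_j}\|^2\le C\big(\varrho_j^2+w^{1-2r}b_j^2\big). \tag{3.3}$$

Now $|z_e||L_ex|\le\gamma_e(v^1)+\gamma_e(v^2)$. If $Z_j$ has no flat cell, it follows that $b_j\le\Gamma_j/\eta$, and hence

$$w^{1-2r}b_j^2\le2cw^{1-2r}\Gamma_j/\eta=2\lambda\Gamma_j.$$

If $Z_j$ has a flat cell, then $I_j\subseteq S$, and $c^2\le\sigma^2\ell^{2r-1}$ gives

$$w^{1-2r}b_j^2\le4c^2w^{1-2r}\le C\varepsilon\sigma^2|I_j|/\ell .$$

Finally, $\sum_j(\varrho_j^2+\lambda\Gamma_j)\le C\lambda\Sigma(x)$. Summing (3.3) proves both bounds.

*Case (T).* On each cluster with at most $w$ vertices, replace the vectors $\theta_u$ by the unit vector of one block containing that cluster. Put $v_e=\sum_i\theta^i_{u(e)}v^i_e$ if $e$ is tight, and $v_e=cL_ex/\|L_ex\|$ otherwise. Then $v$ is feasible and $\gamma_e(v)\le\sum_i\gamma_e(v^i)$. If $e$ is not tight,

$$\|v_e-v^i_e\|^2\le2c^2-2v_e^Tv^i_e=\frac{2c\,\gamma_e(v^i)}{\|L_ex\|}\le2\lambda\gamma_e(v^i).$$

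Write $\rho(v)_u=\sum_i\theta^i_u\big(\rho^i+L^T(v-v^i)\big)_u$. A tight edge at $u$, belonging to the star $e$, contributes at most $c\|\theta_{u(e)}-\theta_u\|_1$ in absolute value. This is zero for $u\notin S$ and at most $c\beta$ for $u\in S$. Hence

$$\rho(v)_u^2\le3\sum_{i:\,u\in\mathscr J_i}(\rho^i_u)^2+C\lambda\sum_i\sum_{e\ni u}\gamma_e(v^i)+Cc^2\beta^2\,\mathbf 1_{u\in S}.$$

Summing over $u\notin S$, or over all $u$, proves the two bounds. □

We now show that a flat set leaves a definite decrease available. The difficulty is that $x$ may depend on the noise, so $\nabla f_0(x)$ may cancel $\xi$ on $S(x)$. The following lemma holds for all $x$ at once. Put $\omega(h)=\lambda\|h\|^2+2cP(h)$.

**Lemma 3.2.** *Let Assumption 3.1 hold with $\xi\sim N(0,\sigma^2I)$. Fix $S\subseteq\mathscr N$, $a\in\mathbb R^S$, $0<\tau\le\sigma$, and orthonormal $\phi_1,\dots,\phi_M\in\mathbb R^S$ with $cP(\phi_j)\le\tau/8$. With probability at least $1-(4\tau/\sigma)^{M/2}$,*

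$$G(x)+U(x;\mathscr N\setminus S)\ge\frac{M\tau^2}{16\lambda}-\omega(x_S-a)\qquad\forall x\in\mathbb R^n .$$

*Proof.* Condition on $\xi_{\mathscr N\setminus S}$, and let $\Phi(z)=\inf\{F_c(y):y_S=z\}$. Then $\Phi(z)=\Phi_0(z)-\xi_S^Tz$, where $\Phi_0$ is convex and does not depend on $\xi_S$. If $\Phi_0$ is not finite everywhere, it is identically $-\infty$ and the claim is trivial. Otherwise, fix $g_0\in\partial\Phi_0(a)$ and put $g=g_0-\xi_S\in\partial\Phi(a)$.

The inequality $F_c(y+z)+F_c(y-z)\le2F_c(y)+\omega(z)$ passes to $\Phi$ by taking the infimum over $y$ with $y_S=a$. Together with the subgradient inequality at $a\pm z$, it gives

$$\Phi(a)+g^Tz\le\Phi(a+z)\le\Phi(a)+g^Tz+\omega(z)\qquad\forall z\in\mathbb R^S. \tag{3.4}$$

The numbers $g^T\phi_j$ are independent Gaussians of variance $\sigma^2$. Each lies in $[-\tau,\tau]$ with probability at most $\tau/\sigma$. Thus, except with probability $2^M(\tau/\sigma)^{M/2}$, the set $\mathscr A=\{j:|g^T\phi_j|>\tau\}$ has at least $M/2$ elements. On this event put

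$$h=-\frac\tau{4\lambda}\sum_{j\in\mathscr A}\operatorname{sign}(g^T\phi_j)\phi_j .$$

Then $-g^Th\ge|\mathscr A|\tau^2/(4\lambda)$ and $\omega(h)\le|\mathscr A|\tau^2/(8\lambda)$. So $-g^Th-\omega(h)\ge M\tau^2/(16\lambda)$.

Let $x$ be arbitrary and $z=x_S-a$. We have $F_c(x-h)\ge\Phi(a+z-h)$ and $F_c(x)=\Phi(a+z)+U(x;\mathscr N\setminus S)$. By (3.4),

$$F_c(x-h)-F_c(x)\ge-g^Th-\omega(z)-U(x;\mathscr N\setminus S).$$

On the other hand,

$$F_c(x-h)-F_c(x)\le Q_x(-h)\le\omega(h)-Q_x(h)\le\omega(h)+G(x).$$

Comparing these two bounds proves the lemma. □

A nearly flat vector is described by few parameters, so a union bound over $(S,a)$ is affordable.

**Proposition 3.1.** *Let Assumption 3.1 hold with $\xi\sim N(0,\sigma^2I)$, and let $c\le c_0\sigma$ in case (T). Fix $\bar x\in\mathbb R^n$, $R>0$ and $0<\delta<1$, and suppose that*

$$w\ge C\ell\log\big(n(2+\lambda R/\sigma)/\delta\big). \tag{3.5}$$

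*With probability at least $1-\delta$, every $x$ with $\|x-\bar x\|\le R$ satisfies*

$$X(x)\le C_2\big(G(x)+U(x;\mathscr N\setminus S(x))\big). \tag{3.6}$$

*Proof.* Only points with $S(x)\ne\emptyset$ matter.

*Case (D).* We may assume $w\le n$. Take $\tau=\sigma/16$. Sampling and normalizing a smooth bump gives, on any interval of $\ell'$ indices, a unit vector $\phi$ with $P(\phi)\le C(\ell')^{1/2-r}$. Since $c\le\sigma\ell^{r-1/2}$, some integer $\ell'\le C\ell$ gives $cP(\phi)\le\tau/8$. A union of $m$ cells supports $M=m\lfloor s/\ell'\rfloor$ such vectors with disjoint supports.

Let $I$ be a flat cell of $x$. Let $\pi_-$ and $\pi_+$ be the polynomials of degree less than $r$ interpolating $x$ at the first and last $r$ indices of $I$, respectively. On $I$, put

$$\tilde a=(1-\chi^I)\pi_-+\chi^I\pi_+,\qquad z=x_I-\tilde a=(1-\chi^I)(x-\pi_-)+\chi^I(x-\pi_+).$$

The vector $z$ vanishes at those $2r$ indices, so only rows inside $I$ contribute to $P(z)$. By (3.1) and (3.2), $\|z\|_\infty\le w^{r-1}\eta$ and $P(z)\le C\eta$. Hence

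$$\omega(z)\le Cc^2w^{1-2r}/\lambda\le C\sigma^2/\lambda.$$

The vector $\tilde a$ depends linearly on $2r$ entries of $x$. Round these entries to a grid of mesh $\sigma/(\lambda w^{2r})$, and call the resulting vector $a_I$. Then $\|a_I-\tilde a\|_\infty\le r\sigma w^{-r-1}/\lambda$. Since $c\le\sigma w^r$, we also have $\omega(a_I-\tilde a)\le C\sigma^2/\lambda$.

Thus, if $S=S(x)$ consists of $m$ cells, we obtain $a\in\mathbb R^S$ with

$$\omega(x_S-a)\le Cm\sigma^2/\lambda\le M\tau^2/(32\lambda).$$

The last step holds because $w/\ell$ is large. As $x$ ranges over the ball, the pairs $(S,a)$ with $m$ cells lie in a deterministic family of size at most $H^m$, where $\log H\le C\log(n(2+\lambda R/\sigma))$. By (3.5), the conclusion of Lemma 3.2 fails for some pair with probability at most

$$\sum_{m\ge1}\big(H2^{-\lfloor s/\ell'\rfloor}\big)^m\le\delta .$$

Since $M\ge|S|/(2\ell')$, (3.6) follows.

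*Case (T).* Take $\tau=\sigma/(144\Delta^4)$ and $\eta'=\tau/(10\Delta\lambda)$, and choose $c_0$ so that $c\le\lambda\eta'$. Use the $M=|S|$ coordinate vectors of $S=S(x)$. They satisfy $cP(\phi_j)\le c\Delta\le\tau/8$. With $a_u=\eta'\lfloor x_u/\eta'\rfloor$ for $u\in S$,

$$\omega(x_S-a)\le M(\lambda\eta'^2+2c\Delta\eta')\le M\tau^2/(32\lambda).$$

Across a tight edge, $a$ changes by $0$ or $\pm\eta'$. A cluster of size $q$, with its values of $a$, is determined by a root, the value there, a walk around a spanning tree, and these increments. This leaves at most $H(3\Delta^2)^q$ choices, where $H=n(2R/\eta'+2)$. The failure probability in Lemma 3.2 is $(6\Delta^2)^{-M}$. Summing over the number $m$ of clusters and using (3.5), the total is at most

$$\sum_{m\ge1}\Big(H\sum_{q>w}2^{-q}\Big)^m\le\delta .$$

Again (3.6) follows. In both cases, $C_2$ is unaffected by enlarging the constant in (3.5) or by decreasing $c_0$. □

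We can now prove the main result.

**Theorem 3.1.** *Let Assumption 3.1 hold and let $0<\delta<1$. Let $c>0$ be arbitrary in case (D), and let $c\le c_0\sigma$ in case (T).*

(a) *Fix $\bar x$ and $R$, and suppose that (3.5) holds. With probability at least $1-\delta$, every $x$ with $\|x-\bar x\|\le R$ that minimizes $F_c$ along each block is a global minimizer.*

(b) *Suppose that $f_0$ is $\mu$-strongly convex, $\kappa=\lambda/\mu$, and $w\ge C\ell\log(n\kappa/\delta)$. Let $F_c^*=\min F_c$. With probability at least $1-\delta$, all $x\in\mathbb R^n$ satisfy*

$$G(x)\le K\sum_{i=1}^pG(x;\mathscr J_i),\qquad K=C(1+\kappa\varepsilon), \tag{3.7}$$

$$X(x)\le2C_2\big(F_c(x)-F_c^*\big). \tag{3.8}$$

*Proof.* Write $\xi$ as the sum of an $N(0,\sigma^2I)$ vector and an independent Gaussian vector. Condition on the latter and absorb it into $f_0$. We may therefore assume $\xi\sim N(0,\sigma^2I)$. Choose the constants so that $C_1C_2\varepsilon\le1/2$.

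(a) At a blockwise minimizer, $\Sigma(x)=0$. Lemmas 3.1 and 2.1(c) give $U(x;\mathscr N\setminus S(x))=0$ and $G(x)\le C_1\varepsilon X(x)$. Then (3.6) gives $X(x)\le X(x)/2$. Hence $G(x)=0$, and $x$ is a global minimizer.

(b) Let $x^*$ minimize $F_c$, and let $\bar x$ minimize $f_0+cP$. With probability at least $1-\delta/2$,

$$\|x^*-\bar x\|\le\|\xi\|/\mu\le R/2,\qquad R\overset{\rm def}{=}2\sigma\sqrt{2n/\delta}/\mu .$$

Apply Proposition 3.1 with this $R$ and with $\delta/2$. Our assumption on $w$ implies (3.5). Suppose that both events occur.

If $\|x-x^*\|\le R/2$, then (3.6) holds. It gives (3.8), because both terms in its bracket are at most $F_c(x)-F_c^*$. By Lemmas 3.1 and 2.1(c), it also gives

$$X\le C_1C_2(\Sigma+\varepsilon X+\kappa\Sigma).$$

So $X\le4C_1C_2\kappa\Sigma$. Inserting this into Lemma 3.1 proves (3.7).

If $\|x-x^*\|>R/2$, then

$$F_c(x)-F_c^*\ge G(x)\ge\frac\mu{2\kappa}\|x-x^*\|^2\ge\frac{\sigma^2n}\lambda\ge X(x).$$

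This gives (3.8). Since $C_1\varepsilon\le1/2$, Lemma 3.1 gives $G\le2C_1\Sigma$. □

By (3.7), the best block satisfies the Gauss-Southwell-$q$ condition of [4, (2.8)] with $\nu=1/(pK)$.

**Theorem 3.2.** *On the event of Theorem 3.1(b), for every $x^0$, Algorithm 2.1 satisfies*

$$F_c(x^k)-F_c^*\le\Big(1-\frac1{pK\kappa}\Big)^k\big(F_c(x^0)-F_c^*\big)$$

*under the Gauss-Southwell-$q$ rule, and*

$$F_c(x^{pk})-F_c^*\le\Big(1-\frac2{9p^2K\kappa}\Big)^k\big(F_c(x^0)-F_c^*\big)$$

*under the Gauss-Seidel rule. In both cases $x^k\to x^*$ R-linearly.*

*Proof.* By (3.7) and Lemma 2.1(c), $\max_iG(x;\mathscr J_i)\ge(F_c(x)-F_c^*)/(pK\kappa)$. Apply Lemma 2.1(b) or Lemma 2.2. The last claim follows from $\frac\mu2\|x-x^*\|^2\le F_c(x)-F_c^*$. □

**Remark 3.1.** Suppose that each block splits into windows, no two of which meet the same term of $P$. Then $G(x;\mathscr J_i)$ is the sum of the predicted decreases of its windows. Let there be $n_w$ windows in all. A unit step on one uniformly random window multiplies the expected gap by at most $1-1/(n_wK\kappa)$. It uses only the partial derivatives in that window.

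The window steps can also serve as the inexact proximal step of an accelerated method, as in [16]. Put $t=\kappa^{-1/2}$ and $z^0=x^0$. Given $x^k$ and $z^k$, let $y=(x^k+tz^k)/(1+t)$ and

$$\Psi(u)=f(y)+\nabla f(y)^T(u-y)+\tfrac\lambda2\|u-y\|^2+cP(u).$$

Obtain $x^{k+1}$ by $\lceil pC_1\log(192\kappa)\rceil$ Gauss-Southwell-$q$ steps on $\Psi$, started at $x^k$. Then set $z^{k+1}=x^k+(x^{k+1}-x^k)/t$. Each outer iteration uses one gradient of $f$.

**Theorem 3.3.** *On the event of Theorem 3.1(b), if $\kappa\varepsilon\le1/(384C_1C_2)$, then for every $x^0$ these iterates satisfy*

$$F_c(x^k)-F_c^*\le2\Big(1-\frac1{4\sqrt\kappa}\Big)^{2k}\big(F_c(x^0)-F_c^*\big).$$

*Proof.* Let $V_k=F_c(x^k)-F_c^*+\frac\mu2\|z^k-x^*\|^2$. Let $\hat x$ minimize $\Psi$, and put $\hat z=x^k+(\hat x-x^k)/t$. For all $u$,

$$\Psi(\hat x)+\tfrac\lambda2\|u-\hat x\|^2\le\Psi(u)\le F_c(u)+\tfrac{\lambda-\mu}2\|u-y\|^2 .$$

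Take $u=(1-t)x^k+tx^*$. Then $u-\hat x=t(x^*-\hat z)$ and $u-y=t\big(x^*-(tx^k+z^k)/(1+t)\big)$. Strong convexity of $F_c$ and convexity of $\|\cdot\|^2$ give

$$\Psi(\hat x)-F_c^*+\tfrac\mu2\|\hat z-x^*\|^2\le(1-t)V_k. \tag{3.9}$$

We have $F_c\le\Psi$ and

$$\Psi(x^k)-F_c^*\le V_k+\tfrac\mu2\|x^k-z^k\|^2\le3V_k.$$

The inner steps decrease $\Psi$, so (3.8) gives $X(u)\le6C_2V_k$ at every inner iterate $u$. Apply Lemma 3.1 to $\Psi$, whose full predicted decrease is $E(u)=\Psi(u)-\Psi(\hat x)$. Each inner step reduces $E$ by at least $(E/C_1-6C_2\varepsilon V_k)/p$. Hence

$$E(x^{k+1})\le\frac{3V_k}{192\kappa}+6C_1C_2\varepsilon V_k\le\frac{t^2V_k}{32}.$$

Also $\frac\mu2\|z^{k+1}-\hat z\|^2=\frac\lambda2\|x^{k+1}-\hat x\|^2\le E(x^{k+1})$. By (3.9) and the triangle inequality,

$$\sqrt{V_{k+1}}\le\sqrt{(1-t)V_k}+\sqrt{2E(x^{k+1})}\le(1-t/4)\sqrt{V_k}.$$

Finally, $V_0\le2(F_c(x^0)-F_c^*)$. □

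## 4. Sharpness of the window length

In case (D), shorter windows can stall even when $\kappa=1$. We use two published facts.

- If $Z,Z'$ are centered Gaussian vectors with $\operatorname{Cov}Z\preceq\operatorname{Cov}Z'$, then $\Pr(Z\in\mathscr C)\ge\Pr(Z'\in\mathscr C)$ for every symmetric convex set $\mathscr C$ [3].
- If $Y$ is Brownian motion integrated $r-1$ times, then $\Pr(\sup_{[0,1]}|Y|<t)\ge\exp(-Ct^{-2/(2r-1)})$ for $0<t\le1$. This is classical for $r=1$; see [6] for $r\ge2$.

**Theorem 4.1.** *Consider case (D) with $\mathscr E=\{1,\dots,n-r\}$, $c\ge\sigma$, $\ell\le\sqrt n$ and $r<w\le C^{-1}\ell\log n$. There is a vector $b^\circ$ with the following property. If $f(x)=\frac12\|x-b^\circ\|^2-\xi^Tx$ and $\xi\sim N(0,\sigma^2I)$, then with probability at least $1-C/n$ some nonoptimal point minimizes $F_c$ along both blocks.*

*Proof.* We may assume that $n$ is large. Cut $\mathscr N$ into consecutive segments of length $2w$, with the last one absorbing the remainder. Every segment other than the first and last contains an odd and an even buffer. Call a row *inner* if it lies inside one segment.

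Let $x^\circ$ equal $j2^r\sigma n$ on the $j$-th segment. Then $L_ex^\circ=0$ on inner rows, and $|L_ex^\circ|\ge2^r\sigma n$ on the others. Put $v^\circ=c\operatorname{sign}(Lx^\circ)$ and $b^\circ=x^\circ+L^Tv^\circ$.

Let $y$ minimize $\frac12\|y-\xi\|^2+c\sum_{e\text{ inner}}|L_ey|$, with multiplier $u$, so that $y-\xi+L^Tu=0$. With probability at least $1-1/n$, we have $\|y\|\le\|\xi\|<\sigma n$. Adding $y$ to $x^\circ$ then preserves the signs on the rows that are not inner. Hence $x^*=x^\circ+y$, with multiplier $v^*=v^\circ+u$.

Let $I$ be a segment other than the first and last. Let $\Pi$ be the orthogonal projection onto polynomials of degree less than $r$ on $I$. Call $I$ *open* if all $r$-fold partial sums of $\xi_I-\Pi\xi_I$ have modulus less than $c$. In that case $y_I=\Pi\xi_I$, and $|u_e|<c$ on the rows inside $I$.

To estimate the probability of this event, extend $Y$ by zero to negative times. Its backward $r$-th differences at $1,2,\dots$ are Wiener integrals of cardinal B-splines over $[0,\infty)$. The B-splines meeting a unit knot interval are linearly independent there, so these differences have covariance matrix with eigenvalues at least $1/C$. The two facts above and Brownian scaling give

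$$\Pr(I\text{ is open})\ge\Pr\Big(\sup_{[0,1]}|Y|<C^{-1}(\ell/w)^{r-1/2}\Big)\ge e^{-C(1+w/\ell)}.$$

If the constant in the theorem is large, this is at least $C^{-1}n^{-1/4}$. These events are independent, and there are at least $\sqrt n/\log n-3$ of them. So an open segment $I$ exists, except with probability $O(1/n)$.

Put $x=x^*+t\mathbf 1_I$ for small $t>0$, and fix $i\in\{1,2\}$. The segment contains a buffer disjoint from $\mathscr J_i$. Change $\mathbf 1_I$ on the $r$ indices of this buffer so that it becomes orthogonal to all polynomials of degree less than $r$. The resulting vector equals $L^Tu'$ for some $u'$ supported on the rows inside $I$.

For small $t$, the vector $v^*-tu'$ is feasible. At $x$, its defects vanish and its residual vanishes on $\mathscr J_i$. By Lemma 2.1, $x$ minimizes $F_c$ along $\mathscr J_i$. Yet $x$ differs from the unique minimizer $x^*$. □

**Remark 4.1.** For $w=2r$, any $r+1$ consecutive indices lie in one block. So the Gauss-Seidel windows of two or three indices used in [4] can have nonoptimal fixed points even for noisy data and exactly solved subproblems.

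## 5. Application to image restoration

Consider (1.2) with $b=Ax^\circ+\sigma_0\zeta$, where $x^\circ$ is an arbitrary image, $\sigma_0>0$, and $\zeta$ is standard Gaussian. Suppose that $A$ has full column rank and singular values in $[s_-,s_+]$, with $s_->0$. Up to an additive constant, Assumption 3.1 holds with

$$f_0(x)=\|A(x-x^\circ)\|^2,\qquad\xi=2\sigma_0A^T\zeta,\qquad\sigma=2\sigma_0s_-,\qquad\kappa=(s_+/s_-)^2 .$$

**Example 1.** In [4, Example 1], differences are taken along the row-ordered image, and $A$ is the block Toeplitz matrix with kernel $\exp(-(y^2+z^2)/2)$. This is case (D). By Poisson summation, the generating function of this kernel is continuous and positive. Hence $s_-$ and $s_+$ can be chosen independently of the image size.

**Example 2.** For two-dimensional total variation, take $p=3$. Let $\mathscr J_i$ consist of the pixels with neither coordinate congruent to $iw$ modulo $3w$. A connected set of at most $w$ pixels meets at most two of the three families of removed lines, so it lies in some block. Each block subproblem splits into windows of side less than $3w$.

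Let $\theta^i_u$ be proportional to the distance from $u$ to the $i$-th family of lines. These distances are 1-Lipschitz, and their sum is at least $w/2$. Hence $\beta\le12/w$.

**Corollary 5.1.** *For the model above, suppose that one of the following holds.*

(a) *$P$ is a difference penalty of order $r$, $c>0$ is arbitrary, and $w\ge C\ell\big(\log(n\kappa)+\kappa^{1/(2r)}\big)$.*

(b) *$P$ is two-dimensional isotropic or anisotropic total variation with the blocks of Example 2, $c\le c_0\sigma$, and $w\ge C\big(\log(n\kappa)+\sqrt\kappa\big)$.*

*Then, with probability at least $1-1/n$, for every starting point and every $0<\epsilon\le1/2$, Algorithm 2.1 reduces the objective gap by the factor $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations. The accelerated variant needs $O(\sqrt\kappa\log(1/\epsilon))$ products with $A$ and $A^T$.*

*Proof.* In both cases, $\kappa\varepsilon\le1/(384C_1C_2)$ when $C$ is large. Apply Theorems 3.1–3.3 with $\delta=1/n$. □

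## 6. Concluding remarks

For strongly convex problems with a nondegenerate Gaussian linear term, we have proved the block condition assumed in [4], using fixed windows of logarithmic size. For difference penalties this holds for every $c$, and the order $\ell\log n$ of the window length is necessary in the range of Theorem 4.1.

For total variation on graphs, our union bound over clusters requires $c/\sigma$ to be small. We prove nothing about two-dimensional total variation deblurring with large $c/\sigma$. Nonconvex $f$ and rank-deficient $A$ are also not covered, and the constants have not been optimized.
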